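# SCRAMBLED NET ERRORS FOR SMOOTH FUNCTIONS CHOSEN AFTER THE SCRAMBLE

Claude

*Autonomous unpublished manuscript*

A scrambled net of $n$ points in $s$ dimensions integrates a fixed smooth function with root mean square error $O(n^{-3/2}(\log n)^{(s-1)/2})$, whatever the Hölder exponent $\beta$ of its mixed derivatives. This paper finds the error when the function is picked by an adversary who has seen the permutations.

For nested uniform scrambling, with the dimension, base, quality parameter and $\beta>0$ fixed, the expected worst error has exact order $n^{-1-\beta/s}$ for $\beta<s/2$, order $n^{-3/2}(\log n)^{\lceil s/2\rceil}$ for $\beta=s/2$, and order $n^{-3/2}(\log n)^{(s-1)/2}$ for $\beta>s/2$. No other point set attains a better order once it is scrambled in this way, and for $\beta<s/2$ no quadrature rule does. For $(0,m,s)$-nets in base $b\ge s$, the central limit theorem holds uniformly over the class if and only if $\beta>s/2$.

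*Key words and phrases.* Donsker class, Hölder class, multiresolution, optimal matching, quasi-Monte Carlo, worst case error.

## 1. Introduction

Let $I$ be the integral of $f$ over the unit cube in $s$ dimensions, and let $\hat I$ be the average of $f$ over a scrambled net of $n$ points. Owen (1997b) obtains $V(\hat I)=O(n^{-3}(\log n)^{s-1})$ for integrands whose mixed derivatives satisfy a Hölder condition, and notes that the exponent $\beta$ in that condition leaves the rate unchanged. He also reports, from Hickernell (1996), that the error is of order $n^{-1}(\log n)^{(s-1)/2}$ when $f$ may depend on the permutations, so that scrambling then appears to gain little.

These two statements concern different integrands, because Hickernell's adversary is not bound by the Hölder condition. What can an adversary do who sees the permutations but must choose a function that is smooth in Owen's sense? The question arises whenever one set of points is reused, for instance when an integral is optimized over a parameter.

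Our main result is that $\beta$ now decides the rate. Let $W_n$ be the largest value of $|\hat I-I|$ over the unit ball of functions with exponent $\beta$. We allow any $\beta>0$, with values above 1 standing for further derivatives. For fixed $s$, $\beta$, base $b$ and quality parameter $t$, Theorems 1 and 2 show that $E(W_n)$ lies between two constant multiples of

$$
\varepsilon_n=\begin{cases}
n^{-1-\beta/s}, & \beta<s/2,\\
n^{-3/2}(\log n)^{\lceil s/2\rceil}, & \beta=s/2,\\
n^{-3/2}(\log n)^{(s-1)/2}, & \beta>s/2.
\end{cases}\tag{1.1}
$$

The first line has no logarithm and is the best order open to any rule on $n$ points. In the last line, seeing the permutations is worth only a constant factor. In the middle line it is worth $\log n$ in odd dimensions and $(\log n)^{1/2}$ in even ones. The lower bounds hold for the scramble of every point set, with any preassigned weights.

Section 2 sets out notation and some moment inequalities. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives the uniform central limit theorem for $t=0$. Section 6 has examples, including a scramble with the same variances for which the lower bounds fail. Section 7 compares the results with earlier work.

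## 2. Background

The letters $c$ and $C$ denote positive constants that depend only on $b,s,t,\beta$ and may change from line to line. The $L^2$ norm of a function is $\|g\|$, and $\|Y\|_4=(EY^4)^{1/4}$ for a random variable.

A *shape* is a vector $\kappa=(k_1,\dots,k_s)$ of nonnegative integers. Its sum, largest entry and smallest entry are $|\kappa|$, $\kappa^+$ and $\kappa^-$. A *box* of shape $\kappa$ is a product of $b$-adic intervals $[a_jb^{-k_j},(a_j+1)b^{-k_j})\subseteq[0,1)$.

### 2.1. Nets and scrambling

**DEFINITION 1.** Let $0\le t\le m$ and $1\le\lambda<b$ be integers. A list of $n=\lambda b^m$ points is a *net* if each box of volume $b^{t-m}$ holds exactly $\lambda b^t$ of them.

This covers $(t,m,s)$-nets, the $(\lambda,t,m,s)$-nets of Owen (1997a), and the first $\lambda b^m$ points of a $(t,s)$-sequence.

Scrambling means the nested uniform scheme of Owen (1995). On each axis, attach to each $b$-adic interval an independent uniform permutation of $\{0,\dots,b-1\}$. The permutation attached to an interval of length $b^{1-k}$ acts on the $k$th digit of the numbers in that interval. The resulting map $\pi$ permutes the boxes of each shape, so it preserves volume and takes nets to nets. We ignore the null event that a scrambled point has two expansions.

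For fixed points $A_i$ and real weights $w_i$, the error of the scrambled rule is

$$
Z(f)=\sum_{i=1}^n w_if(\pi A_i)-\int f(x)\,dx .
$$

For nets we always take $w_i=1/n$.

If $B$ is a box of shape $\kappa$ and $g$ is a function on the cube, let $g_B$ be $g$ rescaled to $B$ and set to zero elsewhere. The *local error* is $Z_B(g)=b^{|\kappa|}Z(g_B)$. Let $\mathcal G_\kappa$ be generated by the permutations acting on the first $k_j$ digits of axis $j$, for all $j$.

**LEMMA 1.** *Given $\mathcal G_\kappa$, the functional $Z_B$ is the error of a scrambled rule with as many points as fall in $B$. If the $A_i$ are a net and $|\kappa|\le m-t$, that rule is a scrambled net with $m-|\kappa|$ in place of $m$.*

*If $U_B$ is a function of $Z_B$ and $E(U_B^2\mid\mathcal G_\kappa)\le\sigma^2$ for all $B$ of shape $\kappa$, then the average of the $U_B$ has conditional variance at most $s\,b^{-\kappa^-}\sigma^2$.*

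**PROOF.** The box $\pi^{-1}B$ is determined by $\mathcal G_\kappa$. Its points, rescaled and given weights $b^{|\kappa|}w_i$, are scrambled by the permutations attached to its sides and their subintervals. This gives the first two claims. Two boxes that differ on every axis use disjoint sets of permutations, and so are conditionally independent. The remaining ordered pairs form a fraction at most $\sum_jb^{-k_j}$ of all pairs. $\square$

### 2.2. Smooth functions

Write $r>0$ as $p+\gamma$, with $p$ an integer and $0<\gamma\le1$. Let $\|g\|_{C^r}$ be the largest of the supremum norms on $[0,1]^s$ of the partial derivatives of $g$ of order at most $p$, and the Hölder constants, for exponent $\gamma$, of those of order $p$. For $u\subseteq\{1,\dots,s\}$, let $\partial^uf$ be $f$ differentiated once in each variable of $u$. We write $\partial f$ when $u$ is the whole set.

**DEFINITION 2.** The class $\mathcal F_\beta$ consists of the $f$ with $\|\partial^uf\|_{C^\beta}\le1$ for all $u$. The worst case errors are

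$$
W_n=\sup_{f\in\mathcal F_\beta}|Z(f)|,\qquad W_n^\circ=\sup_{\|f\|_{C^{s+\beta}}\le1}|Z(f)| .
$$

For $\beta\le1$ this is Definition 5 of Owen (1997b), with the condition also imposed on the lower order mixed derivatives. Some such condition is needed, since for $s\geq 2$ the derivative $\partial f$ does not see functions of fewer variables; see also Owen (2008). The mean value theorem gives $W_n^\circ\le sW_n$. We bound $W_n$ above and $W_n^\circ$ below, so (1.1) applies to the classical Hölder ball as well.

### 2.3. Multiresolution and variance

Let $M_k$ average a function over the $b$-adic intervals of length $b^{-k}$. Put $\Delta_0=M_0$ and $\Delta_k=M_k-M_{k-1}$. The tensor products $\Delta_\kappa$ are mutually orthogonal projections, and $M_\kappa=\sum_{\kappa'\le\kappa}\Delta_{\kappa'}$. The rank $d_\kappa$ of $\Delta_\kappa$ lies between $2^{-s}b^{|\kappa|}$ and $b^{|\kappa|}$. These operators also act on signed measures, with $M_\kappa\nu$ equal to $b^{|\kappa|}\nu(B)$ on $B$.

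The next lemma is a form of Lemma 2 of Owen (1997b).

**LEMMA 2.** *Suppose that every $\partial^uf$ is continuous on $[0,1]^s$ and bounded by 1. Then $|\Delta_\kappa f|\le b^{s-|\kappa|}$, and*

$$
b^{2|\kappa|}\|\Delta_\kappa f\|^2\to\Big(\frac{b^2-1}{12}\Big)^s\|\partial f\|^2\qquad\text{as }\kappa^-\to\infty .
$$

**PROOF.** For $k\ge1$ let $K_k(x,y)=(\Delta_k1_{[y,1)})(x)$. This kernel is bounded by 1 and vanishes unless $x$ and $y$ lie in the same $b$-adic interval of length $b^{1-k}$. With $u=\{j:k_j\ge1\}$,

$$
\Delta_\kappa f(x)=\int\partial^uf(y)\prod_{j\in u}K_{k_j}(x_j,y_j)\,dy,
$$

which gives the bound.

For the limit, replace $\partial f(y)$ by its value at the center of the box of shape $(k_j-1)_j$ containing $x$. The change is uniformly $o(b^{-|\kappa|})$. Finally, $\int K_k(x,y)\,dy$ is $b^{-k}$ times the centered $k$th digit of $x$, and that digit has variance $(b^2-1)/12$. $\square$

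Let $\nu$ be $\sum_iw_i\delta_{A_i}$ minus Lebesgue measure. For $f\in L^2$,

$$
E\,Z(f)^2=\sum_\kappa d_\kappa^{-1}\|\Delta_\kappa\nu\|^2\,\|\Delta_\kappa f\|^2 .\tag{2.1}
$$

For equal weights this is Theorem 2 of Owen (1997a), restated as (2.1) and (2.2) of Owen (1997b). The gain coefficients there are $n\|\Delta_\kappa\nu\|^2/d_\kappa$ for $\kappa\ne0$. For general weights, the term $\kappa=0$ is the squared bias, and the variance is a quadratic form in the $w_i$ whose coefficients are fixed by the cases $n=1,2$.

### 2.4. Moment lemmas

Both our upper and lower bounds rest on the quantity

$$
T=\sum_\kappa b^{-3|\kappa|}\|\Delta_\kappa\nu\|^2 .
$$

It is finite because $\|\Delta_\kappa\nu\|^2=O(b^{|\kappa|})$.

**LEMMA 3.** *For any points and weights, and any $f$ as in Lemma 2, $\|Z(f)\|_4^2\le CT$.*

**PROOF.** If $E(Y\mid X)=0$, then expanding and using $4XY^3\le2X^2Y^2+2Y^4$ gives

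$$
E(X+Y)^4\le EX^4+8EX^2Y^2+3EY^4 .
$$

Hence

$$
\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2 .\tag{2.2}
$$

The series $\sum\Delta_\kappa f$ converges uniformly to $f$. Composition with $\pi$ preserves the range of $\Delta_\kappa$, so

$$
Z(\Delta_\kappa f)=\int(\Delta_\kappa\nu)(x)\,(\Delta_\kappa f)(\pi x)\,dx .
$$

Split this integral into terms $Y_v$ indexed by $v=(v_1,\dots,v_s)$. If $k_j\ge1$, then $v_j$ is a $b$-adic interval of length $b^{1-k_j}$, to which $x_j$ is restricted. If $k_j=0$, then $v_j$ is a symbol $*$ and $x_j$ is unrestricted. Let $\nu_v$ be the corresponding restriction of $\Delta_\kappa\nu$. By Lemma 2 and Cauchy–Schwarz, $|Y_v|\le Cb^{-3|\kappa|/2}\|\nu_v\|$. Summing over all shapes gives $\sum_v\|Y_v\|_4^2\le CT$.

On axis $j$, the term $Y_v$ depends only on the permutations attached to $v_j$ and to the intervals containing it, and on none if $v_j=*$. Averaging over the permutation attached to $v_j$ gives zero, because $\Delta_\kappa f$ has mean zero over the $k_j$th digit of $x_j$.

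Now take a finite sum of the $Y_v$ and group it by $v_1$. Reveal the permutations of the other axes first, and then those of axis 1 in order of decreasing interval length. After the group $v_1=*$, the groups are martingale differences, so (2.2) applies repeatedly. Treating each group in the same way on axes $2,\dots,s$ gives

$$
\Big\|\sum Y_v\Big\|_4^2\le4^s\sum\|Y_v\|_4^2\le CT .
$$

The lemma follows on passing to the limit. $\square$

**LEMMA 4.** *For a net, $T\le Cb^{-3m}(1+m)^{s-1}$. For any rule with at most $N$ points, where $N\ge1$, we have $T\ge cN^{-3}(1+\log N)^{s-1}$.*

**PROOF.** For a net, $\Delta_\kappa\nu=0$ when $|\kappa|\le m-t$. Otherwise, with $\mu$ the empirical measure of the net,

$$
\|\Delta_\kappa\nu\|^2\le\|M_\kappa\mu\|^2=b^{|\kappa|}\sum_B\mu(B)^2\le b^{|\kappa|+t-m}.\tag{2.3}
$$

There are at most $(K+1)^{s-1}$ shapes with $|\kappa|=K$, and the first claim follows.

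The second claim uses the empty box count of Roth (1954). Let $K$ be the least integer with $b^K\ge2N$. When $|\kappa|=K$, at least half of the boxes of shape $\kappa$ are empty, and $M_\kappa\nu=-1$ on them. Therefore $\sum_{\kappa'\le\kappa}\|\Delta_{\kappa'}\nu\|^2\ge1/2$. Summing over these $\kappa$,

$$
\sum_{|\kappa'|\le K}\binom{K-|\kappa'|+s-1}{s-1}\|\Delta_{\kappa'}\nu\|^2\ge\frac12\binom{K+s-1}{s-1}.
$$

The binomial coefficient on the left is at most $Cb^{3(K-|\kappa'|)}$, so the left side is at most $Cb^{3K}T$. $\square$

## 3. Upper bounds for nets

In this section the points are a net with $m\ge1$. Lemma 2 shows that step functions cannot detect $\beta$, so we use the piecewise polynomial multiresolution of Alpert (1993) instead. Lemma 5 bounds the part of $f$ at each shape, and Lemma 6 bounds the error there. The factor $b^{-\beta\kappa^+}$ in Lemma 5 discounts boxes that are far from cubical. This is why the first line of (1.1) has no logarithm.

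Put $q=\lfloor\beta\rfloor$. Let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree at most $q+1$ on each $b$-adic interval of length $b^{-k}$. Put $D_0=\Pi_0$ and $D_k=\Pi_k-\Pi_{k-1}$, with tensor products $D_\kappa$.

**LEMMA 5.** *For $f\in\mathcal F_\beta$ there are numbers $0\le a_k\le C$, depending on $f$, such that*

$$
\|D_\kappa f\|\le a_{\kappa^+}\,b^{-|\kappa|-\beta\kappa^+}.
$$

*If $\beta$ is an integer, they also satisfy $\sum_ka_k^2\le C$.*

**PROOF.** Let $J$ denote integration from 0. Let $J_k$ denote integration from the left end of the current $b$-adic interval of length $b^{-k}$, so that $\|J_k\|\le b^{-k}$.

For $k\ge1$, the operator $D_k$ annihilates the range of $\Pi_{k-1}$. Hence $D_kJ^p=D_kJ_{k-1}^p$ for $p\le q+1$, and $D_kJ^{q+1}\Delta_l=0$ for $l<k$. Also $J\Delta_l=J_{l-1}\Delta_l$ for $l\ge1$. It follows that

$$
\|D_kJ\|\le b^{1-k},\qquad \|D_kJ^{q+1}g\|\le b^{(1-k)q}\sum_{l\ge k}b^{1-l}\|\Delta_lg\| .\tag{3.1}
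$$

Take $a_0=1$. For $\kappa\ne0$, let $u=\{j:k_j\ge1\}$ and choose $h$ with $k_h=\kappa^+$. Put $g_{u,h}=\partial_h^q\partial^uf$. By Taylor's formula, $D_\kappa f$ is obtained from $g_{u,h}$ by applying $D_{k_h}J^{q+1}$ on axis $h$, then $D_{k_j}J$ on the other axes in $u$, and $D_0$ on the rest. By (3.1), the stated bound holds with

$$
a_k=Cb^{(\beta-q)k}\sum_{u,h}\sum_{l\ge k}b^{k-l}\|\Delta_l^{(h)}g_{u,h}\|,
$$

where $\Delta_l^{(h)}$ acts on axis $h$ only.

If $\beta$ is not an integer, the Hölder condition gives $\|\Delta_l^{(h)}g_{u,h}\|\le b^{(1-l)(\beta-q)}$, so $a_k\le C$. If $\beta=q$, then $g_{u,h}$ exists almost everywhere and is bounded by 1. Thus $\sum_l\|\Delta_l^{(h)}g_{u,h}\|^2\le1$, and Young's convolution inequality gives $\sum a_k^2\le C$. $\square$

Let $L_i$ be an orthonormal basis of the polynomials on the cube with degree at most $q+1$ in each variable. For each shape put

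$$
S_\kappa=b^{-|\kappa|}\sum_B\sum_iZ_B(L_i)^2 .
$$

This is the squared norm of $Z$ on the span of the $(L_i)_B$, a space that contains $D_\kappa f$. On that space the supremum norm is at most $Cb^{|\kappa|/2}$ times the $L^2$ norm. So by Lemma 5, $\sum D_\kappa f$ converges absolutely and uniformly, and its sum is $f$ by continuity. Therefore

$$
|Z(f)|\le\sum_\kappa a_{\kappa^+}\,b^{-\beta\kappa^+}\,b^{-|\kappa|}S_\kappa^{1/2}.\tag{3.2}
$$

**LEMMA 6.** *Let $\theta_K=b^{-m-|m-K|/2}\,(1+\max(m-K,0))^{(s-1)/2}$. There are random variables $\xi_\kappa\ge0$, equal to zero for $|\kappa|>m-t$, with*

$$
b^{-|\kappa|}S_\kappa^{1/2}\le\theta_{|\kappa|}(C+\xi_\kappa),\qquad\|\xi_\kappa\|_4\le Cb^{-\kappa^-/4}.
$$

**PROOF.** Let $K=|\kappa|$ and $\rho=b^K\theta_K$. If $K\le m-t$, then $\rho^2=b^{-3(m-K)}(1+m-K)^{s-1}$. Lemmas 1, 3 and 4 give $E(Z_B(L_i)^4\mid\mathcal G_\kappa)\le C\rho^4$. Hence $\bar S=E(S_\kappa\mid\mathcal G_\kappa)$ is at most $C\rho^2$, and by Lemma 1,

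$$
E(S_\kappa-\bar S)^2\le Cb^{-\kappa^-}\rho^4 .
$$

Take $\xi_\kappa=|S_\kappa-\bar S|^{1/2}/\rho$.

If $K>m-t$, let $\mu$ be the empirical measure of the scrambled points, which are again a net. Then $|Z_B(L_i)|\le C(b^K\mu(B)+1)$, and (2.3) gives $S_\kappa\le Cb^{K-m}\le C\rho^2$. $\square$

**THEOREM 1.** *Let $\beta>0$. For a scrambled net of $n=\lambda b^m$ points with $m\ge1$,*

$$
\|W_n\|_4\le C\varepsilon_n .
$$

*If $\beta\le s/2$, then also $\Pr(W_n>C\varepsilon_n)\le Cm^{-2}$.*

**PROOF.** At most $(sk-K+1)^s$ shapes have $|\kappa|=K$ and $\kappa^+=k$, because the deficits $k-k_j$ add up to $sk-K$. Thus for each $\gamma>0$,

$$
\sum_{|\kappa|=K}b^{-\gamma\kappa^+}\le C_\gamma b^{-\gamma K/s}.\tag{3.3}
$$

Put $\Sigma(\gamma)=\sum_Kb^{-\gamma K/s}\theta_K$. For $\gamma<s/2$ this sum is dominated by the terms near $K=m$, and for $\gamma>s/2$ by those near $K=0$. For $\gamma=s/2$ all the terms with $K\le m$ contribute. We find

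$$
\Sigma(\gamma)\le C_\gamma\times\begin{cases}
n^{-1-\gamma/s},&\gamma<s/2,\\
n^{-3/2}m^{(s+1)/2},&\gamma=s/2,\\
n^{-3/2}m^{(s-1)/2},&\gamma>s/2.
\end{cases}\tag{3.4}
$$

By (3.2) and Lemma 6, $|Z(f)|\le C\sum_ka_ky_k+CR$, where

$$
y_k=b^{-\beta k}\sum_{\kappa^+=k}\theta_{|\kappa|},\qquad R=\sum_\kappa b^{-\beta\kappa^+}\theta_{|\kappa|}\xi_\kappa .
$$

The $y_k$ are not random, and $R$ does not depend on $f$.

By (3.3), $\sum y_k\le C\Sigma(\beta)$. This gives $\sum a_ky_k\le C\varepsilon_n$, except when $\beta=s/2$ and $s$ is even. For that case, observe that $\theta_K\le Cn^{-3/2}m^{(s-1)/2}b^{K/2}$ for all $K$. So for every $\beta$,

$$
y_k\le Cn^{-3/2}m^{(s-1)/2}\,b^{(s/2-\beta)k}.\tag{3.5}
$$

At $\beta=s/2$ we get $\sum y_k^2\le(\sup y_k)\sum y_k\le Cn^{-3}m^s$. When $s$ is even, $\beta$ is an integer, and Lemma 5 with Cauchy–Schwarz gives $\sum a_ky_k\le Cn^{-3/2}m^{s/2}$. Thus $W_n\le C\varepsilon_n+CR$ in all cases.

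To bound $R$, let $\eta=\min(1/4,\beta/s)$. Since $\kappa^-\ge|\kappa|-(s-1)\kappa^+$,

$$
\beta\kappa^++\kappa^-/4\ge(\beta-(s-1)\eta)\kappa^++\eta|\kappa| .
$$

Minkowski's inequality, Lemma 6 and (3.3) now give $\|R\|_4\le C\Sigma(\beta+\eta)$. By (3.4), this is always at most $C\varepsilon_n$, and it is at most $Cm^{-1/2}\varepsilon_n$ when $\beta\le s/2$. Markov's inequality for $R^4$ finishes the proof. $\square$

## 4. Lower bounds for all point sets

Now the points and weights are arbitrary, and the constants do not involve $t$. The adversary places a bump in every $b$-adic cube, with the sign of the local error. Lemma 7 shows that many of these errors are large. Lemma 8 shows how far the resulting sum must be scaled down to lie in the Hölder ball.

Let $\phi(x)=\exp(-2/x-1/(1-x))$ on $(0,1)$, and let $\phi=0$ elsewhere. Put $\Phi(x)=\prod_j\phi(x_j)$. Every $\Phi_B$ is infinitely differentiable.

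**LEMMA 7.** *There are $c_0,p_0>0$, depending only on $b$ and $s$, such that for every $N\ge1$ and every scrambled rule with at most $N$ points,*

$$
\Pr\big(|Z(\Phi)|\ge c_0N^{-3/2}(1+\log N)^{(s-1)/2}\big)\ge p_0 .
$$

**PROOF.** We have $\Delta_0\phi\ne0$ because $\phi$ is positive. We have $\Delta_1\phi\ne0$ because $\phi(x)<\phi(1-x)$ on $(0,1/2)$. For $k\ge2$, we have $\Delta_k\phi\ne0$ because $\phi$ is strictly increasing on $[0,1/2]$.

By Lemma 2, $b^k\|\Delta_k\phi\|$ has a positive limit, so it is bounded away from zero. Hence $\|\Delta_\kappa\Phi\|\ge cb^{-|\kappa|}$ for every shape, and (2.1) gives $EZ(\Phi)^2\ge cT$. Lemma 3 gives $EZ(\Phi)^4\le CT^2$. By the Paley–Zygmund inequality, $Z(\Phi)^2\ge cT$ with probability bounded away from zero. Now apply Lemma 4. $\square$

A *cube of generation $j$* is a box of shape $(j,\dots,j)$. The stopping argument in the next proof is adapted from the lower bound for optimal matching in the plane; see Ajtai, Komlós and Tusnády (1984) and Talagrand (2014).

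**LEMMA 8.** *Let $r=s+\beta$, let $0<\eta<1$, and let $\ell\ge1$. Suppose each cube $Q$ of generation less than $\ell$ carries a sign $\sigma_Q$. There are $e_Q\in\{0,\sigma_Q\}$, vanishing for at most a fraction $\eta$ of the cubes in each generation, such that*

$$
g=\sum_{j<\ell}g_j,\qquad g_j=b^{-rj}\sum_{Q\text{ of generation }j}e_Q\Phi_Q,
$$

*satisfies $\|g\|_{C^r}\le C$ if $r$ is not an integer, and $\|g\|_{C^r}\le C(\ell/\eta)^{1/2}$ if $r$ is an integer.*

**PROOF.** Whatever the $e_Q\in\{0,\pm1\}$ are, the derivatives of $g_j$ of order $p\le r+1$ are bounded by $Cb^{(p-r)j}$. So the derivatives of $g$ of order less than $r$ are bounded by $C$.

Suppose $r=p+\gamma$ with $p$ an integer and $0<\gamma<1$. Take $e_Q=\sigma_Q$. Over a distance $\delta$, a derivative of $g$ of order $p$ changes by at most

$$
C\sum_jb^{-\gamma j}\min(1,b^j\delta)\le C\delta^\gamma .
$$

Suppose next that $r$ is an integer. Let $H_j$ be the vector of order $r$ derivatives of $g_0+\dots+g_{j-1}$, with $H_0=0$. There is a constant $C_0$ such that, for any choice of the $e_Q$, we have $|H_{j+1}-H_j|\le C_0$, and $H_j$ oscillates by at most $C_0$ on each cube of generation $j$. The second bound holds because $H_j$ has Lipschitz constant at most $Cb^j$.

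Moreover $H_{j+1}-H_j$ integrates to zero over each cube of generation $j$, since $\Phi_Q$ and its derivatives vanish on the boundary of $Q$. Expanding the square,

$$
\int|H_{j+1}|^2\le\int|H_j|^2+3C_0^2,\qquad\text{so}\qquad\int|H_\ell|^2\le3C_0^2\ell .
$$

Put $L=C_0+C_0(3\ell/\eta)^{1/2}$ and work through the generations in order. Call a cube of generation $j$ *frozen* if its parent is frozen, or if $|H_j|>L$ somewhere on it. Set $e_Q=0$ on frozen cubes and $e_Q=\sigma_Q$ on the others. By induction $|H_j|\le L+C_0$ everywhere, which gives the bound on $\|g\|_{C^r}$.

On a maximal frozen cube, of generation $j$ say, we have $H_\ell=H_j$ and $|H_j|\ge L-C_0$. Thus the union of the frozen cubes has volume at most $3C_0^2\ell/(L-C_0)^2=\eta$. $\square$

**THEOREM 2.** *Let $\beta>0$ and $n\ge2$. Scramble any $n$ points, carrying any real weights fixed before the scramble. Then*

$$
E(W_n^\circ)\ge c\,\varepsilon_n .
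$$

*If $\beta<s/2$, then $W_n^\circ\ge c\varepsilon_n$ for every outcome. If $\beta=s/2$, then $W_n^\circ\ge c\varepsilon_n$ with probability at least $1-Cn^{-1/(3s)}$.*

**PROOF.** Put $r=s+\beta$. We first recall the argument of Bakhvalov (1959). Take the least $j$ with $b^{sj}\ge2n$, and add up $b^{-rj}\Phi_Q$ over the empty cubes of generation $j$. The sum has $C^r$ norm at most $C$, vanishes at every sample point, and has integral at least $cb^{-rj}$. So for every rule and every $\beta$,

$$
W_n^\circ\ge cn^{-1-\beta/s}.\tag{4.1}
$$

This settles $\beta<s/2$. For $\beta>s/2$, apply Lemma 7 with $N=n$.

Let $\beta=s/2$, so that $r=3s/2$. By (4.1) we may assume that $n$ is large. Consider the generations $j$ with $n^{1/3}\le b^{sj}\le n^{2/3}$. There are at least $c\log n$ of them. Put $N_j=2nb^{-sj}$, and call a cube $Q$ of such a generation *large* if

$$
|Z_Q(\Phi)|\ge c_0N_j^{-3/2}(1+\log N_j)^{(s-1)/2}.
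$$

Condition on $\mathcal G_{(j,\dots,j)}$. At least half of the cubes hold at most $N_j$ points. By Lemmas 1 and 7, the fraction of large cubes has conditional mean at least $p_0/2$ and conditional variance at most $sb^{-j}$. Apply Chebyshev's inequality and sum over $j$. With probability at least $1-Cn^{-1/(3s)}$, the fraction is at least $p_0/4$ in all these generations.

On that event, apply Lemma 8 with $\ell=\lceil\log_bn\rceil$ and $\eta=p_0/8$, taking $\sigma_Q$ to be the sign of $Z_Q(\Phi)$. Every term of $Z(g)$ is nonnegative. In each of our generations, a fraction at least $p_0/8$ of the cubes are large and have $e_Q\ne0$. For these $j$,

$$
Z(g_j)=b^{-rj}b^{-sj}\sum_Qe_QZ_Q(\Phi)\ge cb^{-3sj/2}N_j^{-3/2}(\log n)^{(s-1)/2}\ge cn^{-3/2}(\log n)^{(s-1)/2}.
$$

Therefore $Z(g)\ge cn^{-3/2}(\log n)^{(s+1)/2}$. Now divide by $\|g\|_{C^r}$. This norm is at most $C$ for odd $s$, when $r$ is not an integer, and at most $C(\log n)^{1/2}$ for even $s$. The bound on the expectation follows. $\square$

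The failure probabilities in Theorems 1 and 2 are summable along $n=\lambda b^m$. The Borel–Cantelli lemma gives the following.

**COROLLARY 1.** *Let $0<\beta\le s/2$, and scramble a $(t,s)$-sequence in base $b$. With probability 1, its first $n$ points satisfy $c\varepsilon_n\le W_n\le C\varepsilon_n$ for all sufficiently large $n=\lambda b^m$, $1\le\lambda<b$.*

By (4.1), for $\beta<s/2$ almost every scramble is thus, at these sample sizes, a deterministic rule of optimal order.

## 5. A uniform central limit theorem

In this section $b\ge\max(s,2)$, and for each $m$ we have a scrambled $(0,m,s)$-net in base $b$, so that $n=b^m$. In this setting Loh (2003) proves that $(\hat I-I)/V(\hat I)^{1/2}$ tends in distribution to $N(0,1)$, for each $f$ with Hölder continuous mixed derivatives and $\|\partial f\|>0$.

By equation (2.3) of Owen (1997b), the gain coefficient of a shape with $\kappa^-\ge1$ and $|\kappa|=m+k$ is

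$$
\Gamma_k=(b-1)^{-s}\sum_{i=0}^s\binom si(-1)^{s-i}b^{\max(i,s-k)} .
$$

It equals 1 for $k\ge s$. Define

$$
\tau^2=\frac{1}{(s-1)!}\Big(\frac{b^2-1}{12}\Big)^s\sum_{k\ge1}\Gamma_kb^{-2k},\qquad G_m(f)=\frac{n^{3/2}}{m^{(s-1)/2}}\,Z(f).
$$

**THEOREM 3.** *Consider scrambled $(0,m,s)$-nets in a fixed base $b\ge\max(s,2)$. If $\beta>s/2$, then $G_m$ converges weakly in $\ell^\infty(\mathcal F_\beta)$ to a tight centered Gaussian process $G$ with*

$$
E\,G(f)G(g)=\tau^2\int\partial f\,\partial g\,dx .
$$

*In particular, $n^{3/2}m^{-(s-1)/2}W_n$ tends in distribution to $\sup_{\mathcal F_\beta}|G|$. If $0<\beta\le s/2$, then $\sup_{\mathcal F_\beta}|G_m|\to\infty$ in probability.*

**PROOF.** The last claim follows from Theorem 2. Let $\beta>s/2$ and $f\in\mathcal F_\beta$.

For fixed $k\ge1$, the number of shapes with $|\kappa|=m+k$ is asymptotic to $m^{s-1}/(s-1)!$, and only a vanishing fraction have $\kappa^-$ below any given bound. By (2.1), (2.3) and Lemma 2, these shapes contribute at most $Ck^{s-1}b^{-2k}$ to $EG_m(f)^2$. Dominated convergence and Lemma 2 give

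$$
EG_m(f)^2\to\tau^2\|\partial f\|^2 .
$$

So $G_m(f)$ tends to $N(0,\tau^2\|\partial f\|^2)$. This follows from Loh's theorem if $\|\partial f\|>0$, and from Chebyshev's inequality otherwise. By linearity, the finite dimensional distributions converge.

The class $\mathcal F_\beta$ is totally bounded in $L^2$. Suppose $f,g\in\mathcal F_\beta$ and $\|f-g\|\le\delta$. Split the expansion of $f-g$ at $\kappa^+=k_0$, using $\|D_\kappa(f-g)\|\le\delta$ on the first part and Lemma 5 on the second. This gives

$$
|Z(f-g)|\le\delta\sum_{\kappa^+\le k_0}S_\kappa^{1/2}+C\sum_{\kappa^+>k_0}b^{-|\kappa|-\beta\kappa^+}S_\kappa^{1/2}.
$$

By Lemma 6 and (3.5), uniformly in $m$,

$$
E\sup_{\|f-g\|\le\delta}|G_m(f)-G_m(g)|\le C_{k_0}\delta+Cb^{-(\beta-s/2)k_0}.
$$

Letting $\delta\to0$ and then $k_0\to\infty$ proves asymptotic equicontinuity. Together with total boundedness and finite dimensional convergence, this gives weak convergence to a tight limit [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7]. $\square$

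## 6. Examples

Consider first the range $\beta\le1$ of Owen (1997b). For $s\ge3$ the rate is always $n^{-1-\beta/s}$. For $s=2$ it is $n^{-1-\beta/2}$, except that a Lipschitz mixed derivative gives $n^{-3/2}\log n$. For $s=1$ it is $n^{-1-\beta}$ below $\beta=1/2$, then $n^{-3/2}\log n$ at that value, and $n^{-3/2}$ above it.

The scramble is needed for these rates. If the first coordinates of a net are $0,1/n,\dots,(n-1)/n$, as for the usual Faure and Sobol' nets, then $f(x)=x_1$ already has error $1/(2n)$. This is Hickernell's observation in Section 3 of Owen (1997b).

The type of scramble matters too. The linear scramble of Matoušek (1998) multiplies the digits on each axis by a uniform invertible lower triangular matrix and adds a uniform digital shift. It preserves nets, and gives every integrand the same variance as nested scrambling [Owen (2003)]. The next result shows that it escapes Theorem 2 for $\beta\ge s/2$, so that theorem cannot be derived from variances alone.

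**PROPOSITION 1.** *For linearly scrambled digital $(t,m,s)$-nets in a prime base $b$, with $t$ fixed, $W_n=O_p(n^{-1-\beta/s})$ for every $\beta>0$.*

**PROOF.** Put $p=s/(2s+2\beta)$. The points form a coset of a group under digitwise addition, so $|Z(\omega)|\in\{0,1\}$ for each Walsh function $\omega$. By (2.1) and (2.3),

$$
E|Z(\omega)|^p=E|Z(\omega)|^2\le C/n .
$$

The digit expansion of $x_j$ is a Walsh series with coefficients in $\ell^p$. Since $p\le1$, such series are closed under multiplication, so each $L_i$ has one. The indicator of a box $B$ of shape $\kappa$ is a combination of $b^{|\kappa|}$ Walsh functions that do not depend on $B$, with coefficients of modulus $b^{-|\kappa|}$.

Multiply these series and take absolute values. This bounds $\sum_i|Z_B(L_i)|$, for all $B$ at once, by a single sum $\sum_\omega c_\omega|Z(\omega)|$ with nonrandom $c_\omega\ge0$ and $\sum c_\omega^p\le Cb^{|\kappa|}$. Hence $ES_\kappa^{p/2}\le Cb^{|\kappa|-m}$.

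Now use (3.2) with $a_k\le C$. By (3.3), the sum over $|\kappa|\le m$ has $p$th moment at most

$$
C\sum_{K\le m}b^{-p(1+\beta/s)K+K-m}\le Cn^{-p(1+\beta/s)} .
$$

The sum over $|\kappa|>m$ is at most $Cn^{-1-\beta/s}$, by (3.3) and the second case of Lemma 6, which uses only the net property. $\square$

## 7. Discussion

The closest earlier results concern Hilbert spaces, where the mean square worst case error can be computed from second moments. Hickernell (1996) treats square integrable mixed derivatives. Hickernell and Yue (2000) show that the root mean square worst case error falls to $O(n^{-3/2}(\log n)^{(s-1)/2})$ for sufficiently smooth reproducing kernels, so it was known that scrambling can help against an adversary. Heinrich, Hickernell and Yue (2004) prove that scrambled nets are optimal on Haar wavelet spaces. Away from $\beta=s/2$, our upper bound on $E(W_n)$ is a calculation of the same kind.

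To our knowledge, the exact orders on Hölder classes, their optimality among all scrambled point sets, the almost sure statement and the uniform limit theorem are new. Hong, Hickernell and Wei (2003) compare the observed distribution of a Hilbert space discrepancy with the limit that Loh's theorem suggests. Theorem 3 identifies the Hölder classes on which such a passage to the limit is valid.

Brauchart, Saff, Sloan and Womersley (2014) and Brandolini, Chen, Colzani, Gigante and Travaglini (2019) study the smoothness at which stratified samples cease to be optimal in Sobolev and potential spaces. It is instructive to compare methods in this way on the ball of $C^r$, where the best order is $n^{-r/s}$. The single function $x_1$ rules out that order for Monte Carlo beyond $r=s/2$, for stratification into cubes beyond $r=s/2+1$, and for the usual unscrambled nets beyond $r=s$. Scrambled nets attain it throughout $s<r<3s/2$, and for no $r\ge3s/2$.

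At $r=3s/2$, about $\log n$ scales offer the adversary comparable errors. A fractional Hölder condition lets all of them be used at full size. An integer condition makes the top derivatives add up like a random walk, which costs a factor $(\log n)^{1/2}$. The same mechanism lies behind the matching theorem of Ajtai, Komlós and Tusnády (1984).

Proposition 1 is a worst case counterpart of a known effect for fixed integrands. Pan and Owen (2023) and Pan (2024) show that the variance of a linear scramble is driven by rare outcomes, and our proof uses their idea of exploiting sparse Walsh expansions. Goda and Suzuki (2025) show that medians give no corresponding gain in rate for nested scrambling.

We have not tracked how the constants grow with $s$, so the rates may need very large $n$ in high dimensions. Theorem 3 is confined to $t=0$ by its use of Loh's theorem and the exact gains. We do not know whether $W_n/\varepsilon_n$ converges when $\beta=s/2$, even for $(0,m,s)$-nets.

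## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

BAKHVALOV, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* **4** 3–18. [Translation (2015) *J. Complexity* **31** 502–516.]

BRANDOLINI, L., CHEN, W. W. L., COLZANI, L., GIGANTE, G. and TRAVAGLINI, G. (2019). Discrepancy and numerical integration on metric measure spaces. *J. Geom. Anal.* **29** 328–369.

BRAUCHART, J. S., SAFF, E. B., SLOAN, I. H. and WOMERSLEY, R. S. (2014). QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.* **83** 2821–2851.

GODA, T. and SUZUKI, K. (2025). The median trick does not help for fully nested scrambling. arXiv:2507.04297.

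HEINRICH, S., HICKERNELL, F. J. and YUE, R.-X. (2004). Optimal quadrature for Haar wavelet spaces. *Math. Comp.* **73** 259–277.

HICKERNELL, F. J. (1996). The mean square discrepancy of randomized nets. *ACM Trans. Model. Comput. Simul.* **6** 274–296.

HICKERNELL, F. J. and YUE, R.-X. (2000). The mean square discrepancy of scrambled $(t,s)$-sequences. *SIAM J. Numer. Anal.* **38** 1089–1112.

HONG, H. S., HICKERNELL, F. J. and WEI, G. (2003). The distribution of the discrepancy of scrambled digital $(t,m,s)$-nets. *Math. Comput. Simulation* **62** 335–345.

LOH, W.-L. (2003). On the asymptotic distribution of scrambled net quadrature. *Ann. Statist.* **31** 1282–1324.

MATOUŠEK, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* **14** 527–556.

OWEN, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing* 299–317. Springer, New York.

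OWEN, A. B. (1997a). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34** 1884–1910.

OWEN, A. B. (1997b). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* **25** 1541–1562.

OWEN, A. B. (2003). Variance with alternative scramblings of digital nets. *ACM Trans. Model. Comput. Simul.* **13** 363–378.

OWEN, A. B. (2008). Local antithetic sampling with scrambled nets. *Ann. Statist.* **36** 2319–2343.

PAN, Z. (2024). Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397.

PAN, Z. and OWEN, A. B. (2023). Super-polynomial accuracy of one dimensional randomized nets using the median of means. *Math. Comp.* **92** 805–837.

ROTH, K. F. (1954). On irregularities of distribution. *Mathematika* **1** 73–79.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
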